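\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}
\title{On the Complexity of the 2D Phase Retrieval Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval from noisy data asks for an image of given support whose Fourier magnitude fits the measurements. In this paper we determine the worst-case cost of this task as a function of the accuracy. For supports with a regular boundary, we give a randomized algorithm that fits arbitrary data as well as any $N\times N$ image with pixels bounded by one, up to a factor $1+\varepsilon$ and an additive root-mean-square error $\varepsilon$. It uses $\exp(\varepsilon^{-2+o(1)})N^2\log N$ operations, and it needs no masks, reference or genericity. The guarantee concerns the fit, not the distance to the true image. We then prove that the exponent $2$ is optimal under the randomized exponential time hypothesis, even for oversampled data whose noise is much smaller than $\varepsilon$. Under this hypothesis the threshold for polynomial time lies at $\varepsilon=(\log N)^{-1/2+o(1)}$. In dimension $d\ge2$ the optimal exponent is $2(d-1)$. Finally, we show that the reformulation of Kogan, Eldar and Oron, a 1D problem with one additional constraint, is NP-hard in the worst case even for exact data.
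\end{abstract}

\section{Introduction}
In crystallography, optics and astronomy one often measures the magnitude of a Fourier transform and has to do without its phase \cite{millane,survey}. Whether the signal is then determined depends on the dimension. A 1D signal typically shares its Fourier magnitude with exponentially many others. In two or more dimensions, almost every signal of known finite support is determined up to trivial ambiguities \cite{bruck,hayes}.

Kogan, Eldar and Oron \cite{keo} explained this difference by vectorizing the image. They showed that the 2D problem is a 1D problem with $(N-1)^2$ additional constraints, and that one of these constraints already singles out almost every image. The resulting algorithm examines up to $2^{N^2-2}$ candidates, and it needs exact data.

Much less is known about computation than about uniqueness. In 1D, least-squares fitting of the Fourier intensity reduces to a convex program \cite{huang}. In 2D, exact data can be treated by polynomial factorization \cite{izraelevitz,lane}, but noise destroys the factorization. Projection methods \cite{fienup} have no general guarantee and may stagnate \cite{barnett}. The recovery guarantees for the semidefinite relaxations in \cite{candes,waldspurger} use random or additional measurements. The survey \cite{bendory} notes the lack of a systematic method in higher dimensions. For noisy data, we know of no earlier algorithm that fits every bounded image to a prescribed accuracy in time subexponential in the number of pixels.

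In this work we give such an algorithm and show that it is essentially optimal. For bounded images on a regular support in dimension $d$, a fit of accuracy $\varepsilon$ costs
\begin{equation}\label{eq:intro}
\exp\big(\varepsilon^{-2(d-1)+o(1)}\big)\,N^d\log N
\end{equation}
operations (Theorem~\ref{thm:alg}). For fixed $\varepsilon$ this is a constant multiple of the cost of an FFT. The data may be undersampled, incomplete or adversarially corrupted. For any inverse polynomial accuracy the 2D cost is at most $\exp(N\log^{C}N)$, and then no bound on the pixels is needed. For $d\geq2$, the exponent in (\ref{eq:intro}) cannot be lowered unless the randomized exponential time hypothesis fails (Theorem~\ref{thm:hard} and Corollary~\ref{cor}). We also show that exhaustive search is optimal for the single-constraint problem of \cite{keo}, in the worst case and up to a constant in the exponent, under the exponential time hypothesis (Theorem~\ref{thm:one}).

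The algorithm rests on the fact that the problem is nearly local in frequency. We cut the Fourier plane into blocks of side about $\varepsilon^{-2}$ and solve each block separately. Within a block of side $\ell$, the two sides of a cut interact through only about $\ell^{d-1}$ numbers, which allows dynamic programming. This is the source of the exponent $d-1$, and of the computational difference between 1D and 2D.

Several tools are borrowed. Shifted partitions are due to Hochbaum and Maass \cite{hochbaum} and Baker \cite{baker}, and rounding the states of a dynamic program to Ibarra and Kim \cite{ibarra}. The low rank of the Fourier kernel on dual boxes underlies butterfly algorithms \cite{butterfly}. Marx \cite{marx} used short probabilistically checkable proofs to show that approximation schemes are optimal. Encoding a discrete choice by an unknown orientation goes back to Saxe \cite{saxe}. The closest predecessor of Theorem~\ref{thm:one} is the hardness of 1D phase retrieval with a known initial sample \cite{sahinoglou}.

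The remainder of the paper has four parts. Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:alg} decomposes it into blocks and derives the algorithm. Section~\ref{sec:hard} proves the matching lower bound, and Section~\ref{sec:one} treats the single-constraint formulation. A rank estimate is proved in the Appendix.

\section{Phase Retrieval from Noisy Data}
\label{sec:setup}
We work in a fixed dimension $d$. The case of main interest is $d=2$.

\subsection{The Fitting Problem}
Let $S\subset\{0,\dots,N-1\}^d$ be a known support. An \emph{image} is an array $X$ that vanishes outside $S$. Images may be taken to be all real or all complex. For $M\ge N$ the Fourier transform is
\[
\widehat X(t)=N^{-d/2}\sum_x X(x)e^{-2\pi i\,t\cdot x/M},\qquad t\in\Z_M^d .
\]
We use root-mean-square norms: $\|X\|^2=N^{-d}\sum_x|X(x)|^2$ for images, and $\|v\|^2=M^{-d}\sum_t|v(t)|^2$ for functions of frequency. Then $\|\widehat X\|=\|X\|$.

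The data are arbitrary numbers $y(t)\ge0$ with weights $w(t)\in[0,1]$. A zero weight marks a missing measurement. The \emph{residual} of an image is
\begin{equation}\label{eq:res}
\rho(X)=\big\|\,w\,(|\widehat X|-y)\,\big\| ,
\end{equation}
and the problem is to minimize it. If $y$ is a noisy version of $|\widehat X|$, then $\rho(X)$ is the noise level.

\subsection{Supports and Edges}
For $a\in\Z_M$ let $|a|$ be the distance from $a$ to $0$. On $\Z_M^d$ let $|x|=\max_i|x_i|$. The \emph{depth} of a pixel of $S$ is its distance from $\Z_M^d\setminus S$, and the \emph{boundary} $\partial S$ consists of the pixels of depth one.

We fix a constant $A$. The problem is called \emph{regular} if $M\le AN$ and, for each $r=1,\dots,M$, the boundary can be covered by at most $A(M/r)^{d-1}$ cubes of side $r$. Convex supports, and unions of boundedly many of them, satisfy this covering condition for a suitable $A$. The letters $c,C$ denote positive constants that depend only on $d$ and $A$ and may change from line to line.

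Our error bound involves the energy near the boundary:
\begin{equation}\label{eq:star}
\|X\|_*^2=\|X\|^2+\max_{r\ge1}\frac Nr\,\big\|X\,1_{\{\mathrm{depth}\le r\}}\big\|^2 .
\end{equation}
In a regular problem at most $CrN^{d-1}$ pixels have depth at most $r$. Therefore
\begin{equation}\label{eq:starbounds}
\|X\|_*\le C\max_x|X(x)|,\qquad \|X\|_*\le\sqrt{N+1}\,\|X\| .
\end{equation}

Finally, $P$ denotes the orthogonal projection onto the transforms of complex images, and $Q=I-P$. Thus $\|Qv\|$ measures how far $v$ is from obeying the support constraint. We call $v$ \emph{admissible} if $v(-t)=\overline{v(t)}$ in the real case. In the complex case every $v$ is admissible. If $v$ is admissible, then $Pv$ is the transform of an image.

\section{Decomposing the Problem}
\label{sec:alg}
The residual (\ref{eq:res}) is a sum over frequencies, which are coupled only through the support constraint. This raises two questions:
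\begin{enumerate}
\item How much do we lose by treating blocks of frequencies separately?
\item How fast can a single block be solved?
\end{enumerate}
We answer them in turn. Throughout this section the problem is regular.

\subsection{From One Problem to Many}
Let $2\le\ell\le M$, and draw $a$ uniformly from $\{0,\dots,\ell-1\}^d$. Put two frequencies in the same \emph{block} if they have the same value of $\lfloor(|t_i|+a_i)/\ell\rfloor$ for every $i$. Each block is a union of at most $2^d$ boxes of side at most $\ell$. It is symmetric under $t\mapsto-t$, so restriction to a block preserves admissibility.

\begin{proposition}\label{prop:cut}
For every image $X$,
\[
\E\sum_B\|Q(1_B\widehat X)\|^2\le C\,\frac{\log^2\ell}{\ell}\,\|X\|_*^2 .
\]
\end{proposition}
\begin{proof}
Let $\chi=\sum_B\sigma_B1_B$, where the $\sigma_B$ are independent random signs. The left side equals $\E\|Q(\chi\widehat X)\|^2$. The frequencies $t$ and $t-s$ lie in different blocks with probability at most $d|s|/\ell$. Hence
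\[
\E|\chi(t)-\chi(t-s)|^2\le 2d|s|/\ell .
\]

For an integer $1\le r\le M/2$, let $\varphi_r(x)=\prod_i\sin(\pi x_i/(r+1))$ on $\{1,\dots,r\}^d$, and let it vanish elsewhere. Let $g_r$ be the probability distribution on $\Z_M^d$ proportional to $|\widehat\varphi_r|^2$. Its Fourier coefficients vanish for $|x|\ge r$. The first differences of $\varphi_r$ have norm at most $C\|\varphi_r\|/r$, so Parseval's identity gives $\sum_sg_r(s)|s|^2\le C(M/r)^2$. By Jensen's inequality, for every $t$,
\begin{equation}\label{eq:smooth}
\E\,|\chi(t)-(\chi*g_r)(t)|^2\le \frac{CM}{r\ell}.
\end{equation}

Let $r_0$ be the least power of two with $r_0\ge M/\ell$. For $r=r_0,2r_0,\dots$ up to $M/2$, let $X_r$ be the part of $X$ at depths in $[r,2r)$. Multiplying a transform by $\chi*g_r$ moves pixels by less than $r$. Therefore $Q((\chi*g_r)\widehat X_r)=0$. From (\ref{eq:smooth}) and (\ref{eq:star}),
\[
\E\|Q(\chi\widehat X_r)\|^2\le\frac{CM}{r\ell}\cdot\frac{2r}{N}\|X\|_*^2\le\frac C\ell\|X\|_*^2 .
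\]
The part of $X$ at depth less than $r_0$ has energy at most $(r_0/N)\|X\|_*^2$, so it obeys the same bound. These $O(\log\ell)$ parts add up to $X$, unless $S=\Z_M^d$, in which case $Q=0$. The triangle inequality completes the proof.
\end{proof}

\subsection{Solving One Block}
In this subsection $B$ is either a block or, with $\ell=M$, the whole grid. We sweep through it in slices $B_k=\{t\in B:|t_1|=k\}$. There are at most $\ell$ nonempty slices, each with at most $2^d\ell^{d-1}$ points. The next proposition, proved in the Appendix, bounds the interaction across a cut.

\begin{proposition}\label{prop:rank}
Let $U=\{t\in B:|t_1|\le k\}$, let $V=B\setminus U$, and let $0<\eta\le1/2$. The matrix $1_VP1_U$ has at most
\[
q=C\ell^{d-1}\log^{d+2}(\ell/\eta)
\]
singular values larger than $\eta$.
\end{proposition}

Let $0<\varepsilon\le1/2$ and $1\le\lambda\le1/\varepsilon$. For admissible $v$ supported in $B$, define
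\begin{equation}\label{eq:phi}
\Phi_B(v)=\|1_Bw(|v|-y)\|^2+\lambda\|Qv\|^2+\lambda\varepsilon^2\|v\|^2 .
\end{equation}

\begin{proposition}\label{prop:dp}
Given the entries of $P$, one can find an admissible $v_B$ supported in $B$ with
\[
\Phi_B(v_B)\le\min\Phi_B+\varepsilon^4\|1_Bwy\|^2
\]
in $\exp\big(C\ell^{d-1}\log^{d+3}(\ell/\varepsilon)\big)$ operations.
\end{proposition}
\begin{proof}
If $wy$ vanishes on $B$, take $v_B=0$. Otherwise use unnormalized sums, and rescale so that $\sum_B(wy)^2=1$. Comparison with $v=0$ shows that a minimizer satisfies $|v(t)|\le1/\varepsilon$.

Restrict each value $v(t)$ to the points of $\eta(\Z+i\Z)$ of modulus at most $2/\varepsilon$. On this range $\Phi_B$ has Lipschitz constant at most $(\ell/\varepsilon)^C$, and rounding toward zero preserves admissibility. The restriction therefore raises the minimum by at most $\eta(\ell/\varepsilon)^C$.

Fix $k$. Call an admissible assignment $u$ of such values on $U$ a \emph{prefix}, and an assignment $u'$ on $V$ a \emph{suffix}. Admissibility is a condition on each slice separately, so every prefix can be joined to every suffix. Moreover,
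\begin{equation}\label{eq:split}
\Phi_B(u+u')=\Phi_U(u)+\Phi_V(u')-2\lambda\,\mathrm{Re}\langle u',Pu\rangle .
\end{equation}
Take the inner products of $u$ with those right singular vectors of $1_VP1_U$ whose singular values exceed $\eta$. Round their real and imaginary parts to multiples of $\eta$, and call the result the \emph{signature} of $u$. Suppose two prefixes have the same signature. Then for every suffix, the last terms in (\ref{eq:split}) differ by at most $\eta(\ell/\varepsilon)^C$.

The algorithm maintains a list of prefixes. At each step it extends every listed prefix by every assignment of the next slice. For each signature it then retains one prefix with the least value of $\Phi_U$. By (\ref{eq:split}), this pruning raises the best attainable value of $\Phi_B$ by at most $\eta(\ell/\varepsilon)^C$. There are at most $\ell$ steps. Taking $\eta=(\varepsilon/\ell)^{C'}$ with $C'$ large makes the total loss at most $\varepsilon^4$.

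By Proposition~\ref{prop:rank} there are at most $(\ell/\varepsilon)^{Cq}$ signatures. A slice has at most $(\ell/\varepsilon)^{C\ell^{d-1}}$ assignments. These two bounds give the operation count.
\end{proof}

Combining Propositions~\ref{prop:cut} and~\ref{prop:dp} gives our first main result.

\begin{theorem}\label{thm:alg}
Consider a regular problem in dimension $d\ge1$, with real or complex images and arbitrary data $y,w$. Let $0<\varepsilon\le1/2$ and $L=\min(N,\varepsilon^{-2})$. There is a randomized algorithm that returns an image $\widetilde X$ such that, for every image $X$,
\begin{equation}\label{eq:guarantee}
\E\,\rho(\widetilde X)\le(1+\varepsilon)\rho(X)+\varepsilon\|X\|_* .
\end{equation}
The number of arithmetic operations is at most
\[
\exp\big(CL^{d-1}\log^C(2/\varepsilon)\big)\,N^d\log N .
\]
\end{theorem}

The algorithm consists of the following four steps.
\begin{enumerate}
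\item Choose $\ell=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ so that the bound in Proposition~\ref{prop:cut} is at most $\varepsilon^2\|X\|_*^2$, and draw the blocks. If this $\ell$ exceeds $M$, use the whole grid as a single block.
\item For each power of two $\lambda\in[1,1/\varepsilon]$ and each block $B$, compute $v_B$ by Proposition~\ref{prop:dp}.
\item For each $\lambda$, form $v=\sum_B\sigma_Bv_B$ with independent random signs. Let $X_\lambda$ be the image whose transform is $Pv$.
\item Return the image $X_\lambda$ with the smallest residual.
\end{enumerate}

\begin{proof}
The operation count follows from Proposition~\ref{prop:dp}. Indeed, there are at most $M^d$ blocks, their side is at most $CL\log^2(2/\varepsilon)$, and $P$ is tabulated and applied by the FFT.

Since $w\le1$, we have $\rho(X_\lambda)\le\|w(|v|-y)\|+\|Qv\|$. By the Cauchy--Schwarz inequality,
\[
\rho(X_\lambda)^2\le(1+1/\lambda)\big(\|w(|v|-y)\|^2+\lambda\|Qv\|^2\big).
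\]
The magnitude $|v|$ does not depend on the signs, and the average of $\|Qv\|^2$ over the signs is $\sum_B\|Qv_B\|^2$. Hence
\[
\E\rho(X_\lambda)^2\le(1+1/\lambda)\,\E\sum_B\Phi_B(v_B).
\]
Fix an image $X$, and compare $v_B$ with $1_B\widehat X$. Put $\alpha=\rho(X)$ and $\beta=\sqrt2\,\varepsilon\|X\|_*$. Propositions~\ref{prop:cut} and~\ref{prop:dp} give
\begin{equation}\label{eq:ab}
\E\rho(X_\lambda)^2\le(1+1/\lambda)(\alpha^2+\lambda\beta^2)+2\varepsilon^4\|wy\|^2 .
\end{equation}
This also holds for a single block, because $Q\widehat X=0$.

We now choose $\lambda$. If $\alpha\le\beta$, take $\lambda=1$. If $\beta<\alpha\le\beta/\varepsilon$, take $\lambda\le\alpha/\beta<2\lambda$. Otherwise take the largest $\lambda$, for which $\alpha^2/\lambda\le2\varepsilon\alpha^2$ and $\lambda\beta^2\le\alpha\beta$. In each case the first term on the right of (\ref{eq:ab}) is at most $((1+\varepsilon)\alpha+2\beta)^2$. Since $\|wy\|\le\alpha+\|X\|$, we obtain
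\[
\E\rho(\widetilde X)\le(1+2\varepsilon)\rho(X)+4\varepsilon\|X\|_* .
\]
Running the algorithm with $\varepsilon/4$ in place of $\varepsilon$ proves (\ref{eq:guarantee}).
\end{proof}

\subsection{An Example}
Let $X$ be any $N\times N$ image supported in a disk, with $|X(x)|\le1$. Suppose that a beamstop hides some frequencies, and that the others are measured with noise level $\nu$. By (\ref{eq:starbounds}), the algorithm returns an image with expected residual at most $(1+\varepsilon)\nu+C\varepsilon$. For fixed $\varepsilon$ it takes $O(N^2\log N)$ operations.

At the other extreme take $\varepsilon=N^{-K-1}$, with $K>0$ fixed. By (\ref{eq:starbounds}), the expected residual is at most $(1+\varepsilon)\nu+N^{-K}\|X\|$, whether or not $X$ is bounded. The cost is $\exp(N\log^{O(1)}N)$.

A small residual implies closeness to $X$ only when the data determine $X$ at that precision. This can fail for any method \cite{barnett}. Note also that the output is constrained by its support only, and need not be bounded or nonnegative.

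\section{Optimality}
\label{sec:hard}
We now show that the exponential factor in Theorem~\ref{thm:alg} is necessary in the most standard setting. In this section $d\ge2$, the support is the full cube, $M=2N$ and $w\equiv1$. Consider the problem
\begin{equation}\label{eq:fit}
\begin{aligned}
&\text{given} && y\text{ such that some real }X\text{ with }\max|X|\le1\text{ has }\rho(X)\le\varepsilon/10,\\
&\text{find} && \text{a real or complex image }\widetilde X\text{ with }\rho(\widetilde X)\le\varepsilon .
\end{aligned}
\end{equation}

The exponential time hypothesis (ETH) is equivalent to the statement that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ \cite{ipz}. The randomized ETH says the same for bounded-error randomized algorithms. We use the following consequence of Dinur's quasi-linear PCP theorem \cite{dinur} and the linear-size gap reductions of \cite{py,bot}.

\smallskip
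\emph{There are absolute constants $\Delta$ and $\gamma>0$, and a polynomial-time map from 3-SAT formulas with $s$ clauses to graphs of maximum degree $\Delta$ with $n\le s\log^{O(1)}s$ edges, with the following property. A satisfiable formula gives a 3-colorable graph. An unsatisfiable formula gives a graph in which every 3-coloring has at least $\gamma n$ monochromatic edges.}
\smallskip

We call a graph of the second kind \emph{far from colorable}.

\begin{theorem}\label{thm:hard}
Let $d\ge2$ and $N\ge W\ge C$, and put $\varepsilon_W=c/\sqrt{W\log W}$. From a graph of maximum degree $\Delta$ with $n\le W^{d-1}/\log^{2d+1}W$ edges, one can construct data $y$ in randomized time $N^{O(1)}$ so that the following hold with probability at least $0.9$.
\begin{enumerate}
\item If the graph is 3-colorable, then some real image with $\max|X|\le1$ has $\rho(X)\le C\varepsilon_W/\sqrt{\log W}$.
\item If the graph is far from colorable, then every complex image has $\rho(X)\ge\varepsilon_W$.
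\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$ and fix $\beta>0$. The lower bounds below assume the randomized ETH.
\begin{enumerate}
\item Let $\varepsilon=(\log N)^{-\beta}$. If $\beta<1/(2d-2)$, problem (\ref{eq:fit}) can be solved with bounded error in $N^{d+o(1)}$ operations. If $\beta>1/(2d-2)$, it has no randomized polynomial-time algorithm.
\item Let $\varepsilon=N^{-\beta}$ with $\beta\le1/2$. Problem (\ref{eq:fit}) can be solved with bounded error in $\exp(N^{2\beta(d-1)+o(1)})$ operations, and $2\beta(d-1)$ cannot be replaced by a smaller constant.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:alg} with accuracy $c\varepsilon$, together with (\ref{eq:starbounds}) and Markov's inequality.

For the lower bounds, convert a formula with $s$ clauses into a graph. Choose $W=s^{1/(d-1)+o(1)}$ so that Theorem~\ref{thm:hard} applies. Let $N$ be the least integer with $\varepsilon(N)\le\varepsilon_W/2$. In the first case, replace $N$ by $\max(N,W)$. This replacement has no effect for large $s$, and $N\ge W$ also holds in the second case.

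For a satisfiable formula and large $s$, the data obey the promise in (\ref{eq:fit}). For an unsatisfiable formula, every residual is at least $2\varepsilon$. Running a solver and evaluating the residual of its output therefore decides satisfiability with bounded error, after repetition if necessary.

In the first case $\log N=s^{1/(2\beta(d-1))+o(1)}$. For $\beta>1/(2d-2)$, time polynomial in $N$ is thus $2^{o(s)}$. In the second case $N^{2\beta(d-1)}=s^{1+o(1)}$, so a smaller exponent again gives time $2^{o(s)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
The hidden image will be a sum of plane waves. Each wave gives a peak in the Fourier plane, with slowly decaying tails along the coordinate axes. Where the tails of two peaks overlap, the magnitude reveals the cosine of their phase difference. We use this to impose the constraints of a 3-coloring.

It is convenient to center the transform and to halve the frequencies. Let $x_0=\frac{N-1}2(1,\dots,1)$. For $t$ in the grid $(\frac12\Z\cap(-\frac N2,\frac N2])^d$, put
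\[
F(t)=N^{-d/2}\sum_xX(x)e^{-2\pi i\,t\cdot(x-x_0)/N}.
\]
Then $|F(t)|=|\widehat X(2t)|$, and we index the data by $t$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_t|F(t)|^2=2^d\sum_{t\ \mathrm{integer}}|F(t)|^2 .
\end{equation}
For an integer point $t_j$, the wave $N^{-d/2}e^{2\pi i\,t_j\cdot(x-x_0)/N}$ has the real transform
\[
K_j(t)=\prod_{i=1}^dK(t_i-t_{j,i}),\qquad K(s)=\frac{\sin\pi s}{N\sin(\pi s/N)} .
\]

\emph{Step 1: the peaks.} Discard isolated vertices. Greedily label the vertices and edges by $0,\dots,2\Delta$ so that adjacent or incident objects have different labels. Give each vertex $u$ a random vector $a_u\in\Z^d$, and each edge $e$ a random vector $b_e\in\Z^d$. All coordinates are independent. Each is uniform on the integers in $[W/16,W/8]$ that are congruent to twice the label modulo $4\Delta+2$. In particular, all coordinates are even.

For each edge $e$, each endpoint $u$ of $e$ and each $1\le k\le d-1$, create a \emph{peak} $j=(u,e,k)$ at
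\[
t_j=(b_{e,1},\dots,b_{e,k},a_{u,k+1},\dots,a_{u,d}).
\]
The peaks form \emph{groups} of three kinds:
\begin{itemize}
\item a vertex group $\{(u,e,1):e\ni u\}$, which lies on a line in direction $1$;
\item a link group $\{(u,e,k-1),(u,e,k)\}$ for $2\le k\le d-1$, on a line in direction $k$;
\item an edge group $\{(u,e,d-1),(v,e,d-1)\}$ for $e=uv$, on a line in direction $d$.
\end{itemize}
To obtain real images, we add a mirror peak at $-t_j$ for each peak $j$, and a mirror copy of each group.

Two distinct peaks are \emph{mates} if they share a group. By the choice of labels, mates have different positions. Each peak lies in exactly two groups, and two groups share at most one peak. If $j'$ and $j''$ are mates of $j$ through different groups, then they are not mates of each other.

\emph{Step 2: interference between other peaks is small.} Define
\[
\Omega=\sum_{j\ne j'\ \text{not mates}}\ \sum_t|K_j(t)K_{j'}(t)| .
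\]
For the arguments that occur, $|K(s)|\le C/(1+|s|)$. Hence, in one coordinate,
\[
\sum_\tau|K(\tau-a)K(\tau-b)|\le\frac{C\log W}{1+|a-b|}\qquad\text{for }|a|,|b|\le W/8 .
\]
If $a$ and $b$ are independent coordinates from Step 1, the mean of this bound is at most $C\log^2W/W$.

Consider two unmirrored peaks that are not mates. If they share a vertex or an edge, their positions use independent variables in at least two coordinates. There are $O(n)$ such pairs. Otherwise they use independent variables in all $d$ coordinates. The same applies to two mirror peaks. A mirror peak and an unmirrored peak differ by at least $W/8$ in every coordinate. Thus
\[
\E\,\Omega\le C\log^{2d}W\,\Big(\frac n{W^2}+\frac{n^2}{W^d}\Big).
\]
By the bound on $n$ and Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:omega}
\Omega\le\frac{Cn}{W\log W}.
\end{equation}

For each $t$, let $j_1$ maximize $|K_j(t)|$, and let $j_2$ maximize it among the mates of $j_1$. Let $g(t)$ be their common group, and put
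\[
H(t)=\sum_{j\notin g(t)}|K_j(t)| .
\]
Let $j\notin g(t)$. Either $j$ is not a mate of $j_1$ and $|K_j|\le|K_{j_1}|$, or $j$ is not a mate of $j_2$ and $|K_j|\le|K_{j_2}|$. So the squares in the expansion of $H(t)^2$ are bounded by products of non-mates. Products of mates are bounded by squares, and each peak has $O(1)$ mates. We conclude that
\begin{equation}\label{eq:H}
\sum_tH(t)^2\le C\,\Omega .
\end{equation}

\emph{Step 3: the data.} Draw independent signs $\sigma_u$, and let $\omega=e^{2\pi i/3}$. For a vertex or link group $g$, set $y_g=|\sum_{j\in g}K_j|$. For the group $g=\{j,j'\}$ of an edge $uv$, set $y_g=|K_j+\sigma_u\sigma_v\omega K_{j'}|$. Use the same formulas for mirror groups. The data are
\[
y(t)=y_{g(t)}(t).
\]
For numbers $z_j$ of modulus one, write $F_z=\sum_jz_jK_j$ and $F_{z,g}=\sum_{j\in g}z_jK_j$. Then
\begin{equation}\label{eq:local}
|F_z(t)-F_{z,g(t)}(t)|\le H(t).
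\end{equation}

\emph{Step 4: colorable graphs.} Let $\kappa$ be a proper coloring with colors $0,1,2$. Give the peak $(u,e,k)$ the coefficient $z_j=\sigma_u\omega^{\kappa(u)}$, and give its mirror the conjugate coefficient. The $K_j$ are real, so $y_g$ is unchanged if $\omega$ is replaced by $\bar\omega$. It follows that $|F_{z,g}|=y_g$ for every group. By (\ref{eq:H}) and (\ref{eq:local}),
\begin{equation}\label{eq:yes}
\sum_t(|F_z(t)|-y(t))^2\le C\,\Omega .
\end{equation}

The image with transform $F_z$ is $N^{-d/2}\sum_u\sigma_uf_u(2\pi(x-x_0)/N)$. Here each $f_u$ is a real trigonometric polynomial with $|f_u|\le C$ and $|\nabla f_u|\le CW$. Apply Hoeffding's inequality on a net of spacing $1/(nW)$, which has $W^{O(1)}$ points. With probability at least $0.95$, all pixels are bounded by
\begin{equation}\label{eq:scale}
h=C_0N^{-d/2}\sqrt{n\log W},
\end{equation}
where $C_0$ is a constant.

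\emph{Step 5: a good fit yields a good coloring.} Let $F$ be the transform of any complex image, and let $E=\sum_t(|F(t)|-y(t))^2$. Let $z_j$ be the phase factor of $F(t_j)$, with $z_j=1$ if this value vanishes.

At an integer point $t$, the value $K_j(t)$ is $1$ if $t=t_j$ and $0$ otherwise. If no peak lies at $t$, then $y(t)=F_z(t)=0$. Otherwise exactly one member of $g(t)$ lies at $t$, so $y(t)=1$, and $H(t)$ counts the other peaks there. In both cases
\[
|F(t)-F_z(t)|\le\big||F(t)|-y(t)\big|+H(t).
\]
Apply (\ref{eq:parseval}) to $F-F_z$, and then use (\ref{eq:H}) and (\ref{eq:local}). This gives
\begin{equation}\label{eq:sound1}
\sum_t\big(|F_{z,g(t)}(t)|-y_{g(t)}(t)\big)^2\le C(E+\Omega).
\end{equation}

From now on, $g$ ranges over the unmirrored groups with at least two members. Let $T_g$ be the set of grid points on the line of $g$ whose running coordinate is a non-integer in $[W/4,W/2]$. It has at least $cW$ points. Since all peak coordinates are even, at each $t\in T_g$ the numbers $K_j(t)$, $j\in g$, have a common sign. Their magnitudes lie between $c/W$ and $C/W$.

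Let $\mu(t)$ be the number of groups $g\ne g(t)$ with $t\in T_g$. Each of them has a member outside $g(t)$, and each peak lies in two groups. Hence $\mu(t)\le CWH(t)$. As $\mu(t)$ is an integer, $\mu(t)\le\mu(t)^2\le CW^2H(t)^2$. Each such pair $(g,t)$ contributes at most $C/W^2$ to the sum below. Together with (\ref{eq:H}) and (\ref{eq:sound1}), this yields
\begin{equation}\label{eq:sound2}
\sum_g\sum_{t\in T_g}\big(|F_{z,g}(t)|-y_g(t)\big)^2\le C(E+\Omega).
\end{equation}

Put $\zeta_j=\sigma_uz_j$ for $j=(u,e,k)$. For a vertex or link group,
\[
y_g^2-|F_{z,g}|^2=\sum_{\{j,j'\}\subset g}|\zeta_j-\zeta_{j'}|^2K_jK_{j'} ,
\]
and we set $\delta_g=\max_{j,j'\in g}|\zeta_j-\zeta_{j'}|^2$. For an edge group,
\[
|F_{z,g}|^2-y_g^2=2\sigma_u\sigma_v\big(\mathrm{Re}\,\zeta_j\bar\zeta_{j'}+\tfrac12\big)K_jK_{j'},
\]
and we set $\delta_g=|\mathrm{Re}\,\zeta_j\bar\zeta_{j'}+\frac12|$. In both cases $\big||F_{z,g}|-y_g\big|\ge c\,\delta_g/W$ on $T_g$. So (\ref{eq:sound2}) implies
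\begin{equation}\label{eq:defect}
\sum_g\delta_g^2\le CW(E+\Omega).
\end{equation}

For each vertex $u$, let $\zeta_u$ be the value of $\zeta$ at one member of its vertex group. Fix a small $\theta>0$. Call an edge $uv$ \emph{good} if its edge group, its link groups and its two vertex groups all have $\delta_g\le\theta$. By (\ref{eq:defect}), at most $CW(E+\Omega)/\theta^2$ edges are not good. For a good edge, the angle between $\zeta_u$ and $\zeta_v$ is within $C\sqrt\theta$ of $2\pi/3$.

Divide the unit circle into three equal arcs, rotated at random, and color $u$ by the arc containing $\zeta_u$. A good edge is monochromatic with probability at most $C\sqrt\theta$. Some coloring therefore has at most
\[
C\sqrt\theta\,n+CW(E+\Omega)/\theta^2
\]
monochromatic edges. Choose $\theta$ so that the first term is at most $\gamma n/2$. If the graph is far from colorable, then $E+\Omega\ge cn/W$. By (\ref{eq:omega}), for large $W$,
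\begin{equation}\label{eq:no}
E\ge cn/W .
\end{equation}

\emph{Step 6: normalization.} Divide the data by the number $h$ in (\ref{eq:scale}). A total squared error $E$ then corresponds to $\rho^2=E/(2^dC_0^2\,n\log W)$, and the image of Step 4 is bounded by one. The first claim follows from (\ref{eq:omega}) and (\ref{eq:yes}), and the second from (\ref{eq:no}). Rounding the data to $O(\log N)$ bits changes only the constants. \hfill$\blacksquare$

\subsection{An Example}
For $d=2$ there are no link groups. A vertex occupies a line in one direction of the Fourier plane, and an edge occupies a line in the other. The peaks form the incidence matrix of the graph. Along a vertex line, the data ask all peaks to have the same phase. Along an edge line they ask, apart from the known signs, for a phase difference of $\pm120^\circ$. Violating one constraint costs energy of order $1/W$, while each peak has energy of order one. Thus accuracy $\varepsilon\approx W^{-1/2}$ already encodes a coloring problem with nearly $\varepsilon^{-2}$ edges.

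\section{The Single-Constraint Formulation}
\label{sec:one}
We return to the formulation of \cite{keo}. Given rational data $\mathbf r$ and $b$, it reads
\begin{equation}\label{eq:keo}
\begin{aligned}
&\text{find} && \mathbf x\in\mathbb R^{N^2}\\
&\text{subject to} && \mathbf x\star\mathbf x=\mathbf r,\qquad x[N-1]\,x[N^2-N]=b,
\end{aligned}
\end{equation}
where $\star$ denotes the 1D autocorrelation. The method of \cite{keo} tests $2^{O(N^2)}$ candidates. The next theorem shows that, in the worst case, discarding the other constraints makes such a cost unavoidable under ETH. Its instances are special, and it makes no claim about random images.

\begin{theorem}\label{thm:one}
Deciding whether (\ref{eq:keo}) has a solution is NP-hard. Under ETH it cannot be done in time $2^{o(N^2)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
The partition problem asks whether rationals $p_1,\dots,p_m\ge0$ with sum $1$ have a subset with sum $1/2$. The standard reduction from 3-SAT with $s$ clauses produces $O(s)$ numbers. The problem is therefore NP-hard, and under ETH it has no algorithm with time $2^{o(m)}$ times a polynomial. By appending zeros we may assume that $2m=N^2-2N+3$ with $N\ge3$ odd.

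For $J\subset\{1,\dots,m\}$ define
\[
f_J(z)=\sum_{k=0}^{2m}f_kz^k=\prod_{j\notin J}(1+p_jz+2z^2)\prod_{j\in J}(2+p_jz+z^2).
\]
All these polynomials have the same autocorrelation, which we take as $\mathbf r$. Each factor has two conjugate non-real zeros off the unit circle. A real signal can reflect such zeros in the unit circle only in conjugate pairs. Hence the real solutions of $\mathbf x\star\mathbf x=\mathbf r$ are exactly the coefficient vectors of $\pm z^{N-2+a}f_J(z)$, for the shifts $a$ that fit.

For such a solution the constrained product is $f_{1-a}f_{2m-1-a}$. Set $b=\frac9{16}2^m$. If $|a|\ge2$, the product is zero. If $|a|=1$, it is $f_0f_{2m-2}$ or $f_2f_{2m}$. We have $f_0f_{2m}=2^m$, and both $f_2/f_0$ and $f_{2m-2}/f_{2m}$ are at least $m/2$. So in this case the product exceeds $b$.

It remains to consider $a=0$. With $p=\sum_{j\in J}p_j$,
\[
f_1f_{2m-1}=2^m\Big(1-\frac p2\Big)\Big(\frac12+\frac p2\Big)=2^m\Big(\frac9{16}-\frac14\big(p-\tfrac12\big)^2\Big).
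\]
Thus (\ref{eq:keo}) has a solution if and only if $p=1/2$ for some $J$. Since $N^2=O(m)$, both claims follow.
\end{proof}

For example, take $N=3$ and $(p_1,p_2,p_3)=(\frac14,\frac14,\frac12)$, so that $b=\frac92$. The subset $J=\{3\}$ gives
\[
\mathbf x=\big(0,\,2,\,\tfrac32,\,\tfrac{75}8,\,\tfrac{145}{32},\,\tfrac{201}{16},\,3,\,4,\,0\big),
\]
and indeed $x[2]\,x[6]=\frac92$.

\section{Conclusion}
For bounded images on regular supports, Fourier magnitudes can be fitted to any fixed accuracy $\varepsilon$ in $O(N^d\log N)$ operations. The constant grows like $\exp(\varepsilon^{-2(d-1)+o(1)})$. For $d\geq2$ this growth is necessary under the randomized ETH, even when the noise is much smaller than $\varepsilon$. The method is not practical as it stands, but it identifies the accuracy that a general polynomial-time algorithm can guarantee. Our results do not cover nonnegativity constraints on the output. We also leave open whether polynomial time is possible, for fixed $\varepsilon$, with $\|X\|$ in place of $\|X\|_*$ in (\ref{eq:guarantee}).

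\appendix
Here we prove Proposition~\ref{prop:rank}. Let $\mathcal F$ be the unitary DFT on $\Z_M^d$, so that $P=\mathcal F\,\mathrm{diag}(1_S)\,\mathcal F^*$. We split $P$ into dyadic scales. Each scale involves only frequencies near the cut and pixels near $\partial S$. Let $p=\lceil C\log(\ell/\eta)\rceil$ with $C$ large, and put $\tau=p\,4^{-p}$.

\emph{Smoothing the support.} For an integer $1\le R\le M$, let
\[
D_R(a)=\frac1R\sum_{s=0}^{R-1}e^{2\pi isa/M}.
\]
Let $\nu_R$ be the probability distribution on $\Z_M^d$ proportional to $\prod_i|D_R(x_i)|^{2p}$. We have $|D_R(a)|\le M/(2R|a|)$, and $|D_R(a)|\ge1-1/p$ for $|a|\le M/(4Rp)$. It follows that $\nu_R\{|x|>M/R\}\le C\tau$.

Put $m_R=1_S*\nu_R$ and $P_R=\mathcal F\,\mathrm{diag}(m_R)\,\mathcal F^*$. Let $E_R$ be the set of pixels within distance $M/R$ of $\partial S$. Then:
\begin{itemize}
\item $|m_R-1_S|\le1$ everywhere, and $|m_R-1_S|\le C\tau$ outside $E_R$;
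\item $P_R(s,t)=0$ if $|s-t|>p(R-1)$, because the Fourier coefficients of $\nu_R$ vanish there.
\end{itemize}
In particular $1_VP_11_U=0$.

Let $R^*=\min(M,\lceil C\ell^d/\eta\rceil)$. If $R^*=M$, then $\nu_{R^*}$ is a point mass and $P_{R^*}=P$. Otherwise regularity gives $|E_{R^*}|\le CM^d/R^*$, so each entry of $P-P_{R^*}$ is at most $C/R^*+C\tau$ in modulus. Since $|B|\le(2\ell)^d$, in both cases
\[
\|1_V(P-P_{R^*})1_U\|_{\rm op}\le\eta/2 .
\]
Write $P_{R^*}-P_1$ as a sum of $O(p)$ differences $P_{R'}-P_R$ with $R<R'\le2R$. It suffices to approximate each of these.

\emph{One scale.} The matrix $1_V(P_{R'}-P_R)1_U$ has nonzero columns only in
\[
U'=\{t\in U:|t_1|>k-2pR\}.
\]
Up to an error $C\tau$ in operator norm, it equals
\[
1_V\,\mathcal F\,\mathrm{diag}(m_{R'}-m_R)\;\big(1_{E_R}\mathcal F^*1_{U'}\big).
\]
Let $r=\min(R,\ell)$. The set $U'$ is covered by $Cp(\ell/r)^{d-1}$ cubes of side $r$. By regularity, $E_R$ is covered by $Cr^{d-1}$ cubes of side $\lceil M/r\rceil$. These covers divide $1_{E_R}\mathcal F^*1_{U'}$ into at most $Cp\,\ell^{d-1}$ submatrices.

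Consider the submatrix for two cubes with corners $t^0$ and $x^0$. Apart from row and column factors of modulus one, its entries are
\[
M^{-d/2}\exp\big(2\pi i\,(t-t^0)\cdot(x-x^0)/M\big).
\]
The exponent has modulus at most $4\pi d$. Replace the exponential by its Taylor polynomial of degree $p-1$. This gives a matrix of rank at most $p^d$, and changes each entry by at most $CM^{-d/2}4^{-p}$.

Doing this in every submatrix approximates $1_{E_R}\mathcal F^*1_{U'}$ by a matrix of rank at most $C\ell^{d-1}p^{d+1}$. The error in Frobenius norm is at most $C4^{-p}|B|^{1/2}$.

Finally we sum over the $O(p)$ scales. By the choice of $p$, the errors add up to at most $\eta/2$. Thus $1_VP1_U$ is within $\eta$ in operator norm of a matrix of rank at most $C\ell^{d-1}p^{d+2}$, which proves the proposition. \hfill$\blacksquare$

\end{document}
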